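# GLOBAL STABILITY OF LOSS NETWORKS WITH ROUTING AND RANK-ONE DWELL RATES

Claude

*Autonomous unpublished manuscript*

This paper studies Markovian networks in which customers travel between nodes of finite capacity, hold one unit of capacity at a time, and are lost when they meet a full node. For dwell rates depending only on the class of the customer, Antunes, Fricker, Robert and Tibi proved that the dynamical system obtained under Kelly's scaling has a unique equilibrium point. This point is shown here to be globally exponentially stable, more generally whenever the dwell rates, indexed by nodes and classes, form a matrix of rank one. In that case the stochastic network of scale $N$ has Gaussian concentration around the equilibrium, its blocking probabilities converge, and it mixes in time $O(\log N)$. With three or more nodes the rank condition is sharp: every other positive matrix of dwell rates gives two stable equilibrium points for suitable routes, capacities and call durations.

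**1. Introduction.** In a loss network with routing, a customer occupies one unit of capacity at a node for an exponential *dwell time* and then either leaves or asks for a unit at another node. If that node is full, the customer is lost. The standard example is a cellular network, where a call is dropped when a handover fails. In general the associated Markov process is not reversible and its invariant distribution is unknown.

Antunes, Fricker, Robert and Tibi [1] studied these networks under the scaling of Kelly [8], in which arrival rates and capacities are proportional to a large parameter $N$. Their dwell rates depend on the class of the customer and not on the node. They showed that the rescaled process converges to a dynamical system, and their main theorem states that this system has exactly one equilibrium point.

*Uniqueness and stability.* Uniqueness does not settle the long-run behavior. A limit of the stationary distributions is invariant for the dynamical system, but it could be carried by a periodic orbit. The identification of the limiting stationary blocking probabilities, indicated in a remark in Section 3 of [1], therefore needs information on the trajectories. It is also natural to ask how the dwell rates may depend on the node, since cells need not have the same size.

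*Related work.* Hunt and Kurtz [7] described the limiting dynamics of loss networks with fixed routes. In the uncontrolled case, Zachary [11] proved by a Lyapunov argument that all trajectories converge to the fixed point; see also the survey [12]. In those networks customers do not move and the process is reversible.

For moving customers, the closest work after [1] is that of the same authors [2] and of Tibi [10]. It concerns a mean-field regime, with many identical nodes and uniform routing, where a Lyapunov function of entropy type is available. In [2], unequal capacity requirements produce several stable points. I know of no earlier global stability theorem for general routing under Kelly's scaling. For a single Erlang queue, the time to reach equilibrium was studied by Fricker, Robert and Tibi [5].

Several tools used below are classical. Relative entropy serves as a Lyapunov function in Horn and Jackson [6] for reaction networks and in Bramson [4] for fluid queueing networks. The corrections of test functions in Section 4 and in the Appendix follow the perturbed test function method [9]. Concentration and contractive couplings are combined to bound mixing times in, for example, Barbour, Brightwell and Luczak [3].

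*Results of the paper.* The positive results are proved under a system of linear inequalities, Condition (H) below. It holds for every network of [1], including those with infinite loops. It also holds whenever the dwell rate of class $r$ at node $i$ has the form $\theta_i\gamma_r$. Under (H):

- All trajectories converge exponentially fast to a unique equilibrium point. In the model of [1], a weighted relative entropy decays at least at the smallest call termination rate, whatever the size, routing and load of the network (Theorem 1).
- The rescaled stationary state has Gaussian tails on the scale $N^{-1/2}$ (Theorem 3).
- The stationary blocking probabilities converge with error $O(N^{-1/2})$, and with error $O(N^{-1})$ if no node is critically loaded (Theorem 4).
- For large $N$, the total variation distance to stationarity at time $t$ is at most $Ne^{-at}$, where $a>0$ depends on the network but not on $N$ (Theorem 5).

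Conversely, with at least three nodes, the matrices $(\theta_i\gamma_r)$ are the only positive matrices of dwell rates for which uniqueness holds for all values of the other parameters (Theorem 2). Unequal capacity requirements and nonexponential dwell times are not treated.

Section 2 presents the model. Section 3 studies the dynamical system and Section 4 the Markov process. Both rest on an entropy identity that is valid for arbitrary acceptance probabilities, including the values 0 and 1 seen by the stochastic network. A coupling estimate is deferred to the Appendix.

**2. The stochastic model.** The set $I$ of nodes is finite, and node $i$ has capacity $\lfloor c_iN\rfloor$, with $c_i>0$. Each customer has a *type* in a finite set $S$. The type $s$ determines the node $i(s)$ where the customer is located, and the set $S_i$ of types at node $i$ is nonempty. The outside is denoted by $0$, and $\bar S=S\cup\{0\}$. The dynamics are given by rates $k(u,s)\ge0$, for $u,s\in\bar S$, with $k(0,0)=0$.

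- *Arrivals.* Requests to enter with type $s$ occur at rate $Nk(0,s)$.
- *Routing.* A customer of type $u$ asks to take type $s$ at rate $k(u,s)$ and leaves at rate $k(u,0)$. It is assumed that $k(u,s)=0$ when $i(u)=i(s)$, and that $\nu_u=\sum_{s\in\bar S}k(u,s)>0$.
- *Losses.* A request for type $s$ is accepted if node $i(s)$ is not full. Otherwise the customer is lost.

A pair $(u,s)$ with $k(u,s)>0$ is an *edge*. Every type is assumed to be reachable from $0$ along edges.

*Notation.* For $x\in\mathbb R^S$, let $|x|=\sum_s|x_s|$ and $\sigma_i(x)=\sum_{s\in S_i}x_s$. The rescaled state lies in
$$\mathcal X_c=\{x\in\mathbb R_+^S:\ \sigma_i(x)\le c_i\text{ for all }i\}.$$
For $x\in\mathcal X_c$ and $\tau\in[0,1]^I$, with the convention $x_0=1$, put
$$f_s(x)=\sum_{u\in\bar S}x_uk(u,s),\qquad F_s(x,\tau)=\tau_{i(s)}f_s(x)-\nu_sx_s .$$

The vector of numbers of customers is a Markov process $(X^N(t))$ with generator $\Omega$, and $\overline X^N=X^N/N$. Its current state is written $n=Nx$. When this process is discussed, $\tau_i$ stands for the indicator that node $i$ is not full. Then $\Omega x=F(x,\tau)$, the total jump rate is $O(N)$, and a jump moves $x$ by at most $2/N$.

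The letters $a$ and $C$ denote positive constants that may change from line to line. They depend on the network, but not on $N$, the state or the time.

CONDITION (H). *There is $\theta\in(0,\infty)^I$ such that the weights $w_s=\theta_{i(s)}/\nu_s$ satisfy*
$$\delta_u\overset{\text{def.}}{=}\nu_uw_u-\sum_{s\in S}k(u,s)w_s\ge0,\qquad u\in S.\tag{1}$$

In words, the mean holding time, weighted by a price for each node, does not increase on average along a route.

*The cellular model.* Let $R$ be a finite set of classes. Class $r$ has arrival rate $N\lambda_r>0$, entrance distribution $q_r$, routing matrix $p^{(r)}$ with zero diagonal, call termination rate $\mu_r\ge0$, and dwell rate $\gamma_{i,r}>0$ at node $i$. The types are the reachable pairs $(i,r)$, and
$$k(0,(i,r))=\lambda_rq_r(i),\quad k((i,r),(j,r))=\gamma_{i,r}p^{(r)}(i,j),\quad k((i,r),0)=\mu_r+\gamma_{i,r}p^{(r)}(i,0).$$
If $\gamma_{i,r}=\theta_i\gamma_r$, then (H) holds with this $\theta$. Indeed $w_{j,r}=\theta_j/(\theta_j\gamma_r+\mu_r)\le1/\gamma_r$, so for $u=(i,r)$ the sum in (1) is at most $\theta_i=\nu_uw_u$.

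The model of [1] is the case $\theta\equiv1$. There $w$ is constant on each class, so that
$$\delta_u/w_u=k(u,0)\ge\mu_r,\qquad u=(i,r).\tag{2}$$

**3. Equilibrium points.**

3.1. *Fluid paths and existence of equilibrium points.* A vector $\tau\in[0,1]^I$ is *admissible* at $x\in\mathcal X_c$ if $\tau_i=1$ whenever $\sigma_i(x)<c_i$. A *fluid path* is a Lipschitz function $x:\mathbb R_+\to\mathcal X_c$ such that, for almost every $t$,
$$\dot x(t)=F(x(t),\tau(t))\quad\text{with }\tau(t)\text{ admissible at }x(t).$$
The solutions of equation (5) of [1] are fluid paths. An *equilibrium point* is a constant fluid path, that is, a point $x^*\in\mathcal X_c$ with an admissible $\tau^*$ such that
$$\nu_sx_s^*=\tau^*_{i(s)}f_s(x^*),\qquad s\in S.\tag{3}$$

The first two parts of the next proposition adapt results of [1]. Condition (H) is not needed for it.

PROPOSITION 1.

1. *If $\overline X^N(0)$ converges, then $(\overline X^N)$ is tight and its limit points are carried by fluid paths.*
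2. *There is an equilibrium point. At any equilibrium point, all coordinates of $x^*$ and $\tau^*$ are positive.*
3. *There is $\underline\tau>0$ such that, along every fluid path, $\min_i\tau_i(t)\ge\underline\tau$ for almost every $t$ and $\min_sx_s(t)>0$ for every $t>0$.*

PROOF. 1. The process $\overline X^N(t)-\overline X^N(0)-\int_0^tF(\overline X^N,\tau)$ is a martingale with bracket $O(t/N)$. Hence the pair $(\overline X^N,\int_0^\cdot\tau)$ is tight, with Lipschitz limits. Since $F$ is affine in $\tau$, with coefficients continuous in $x$, the integral equation passes to the limit. So does the bound $0\le\int_0^t(1-\tau_i)(c_i-\sigma_i(\overline X^N))\le t/N$, which gives admissibility.

2. Let $\hat\tau_i(x)=c_i/\max\big(c_i,\sum_{s\in S_i}f_s(x)/\nu_s\big)$. The map $x\mapsto(\hat\tau_{i(s)}(x)f_s(x)/\nu_s)_s$ is continuous from $\mathcal X_c$ to itself. By Brouwer's theorem it has a fixed point, which is an equilibrium point. If $\tau_i^*=0$, then (3) gives $\sigma_i(x^*)=0$, contradicting admissibility. Positivity of $x^*$ follows from (3), by induction along paths from $0$.

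3. At almost every time at which $\tau_i(t)<1$, the function $\sigma_i(x(\cdot))$ is maximal and has derivative zero. Then
$$\tau_i\sum_{s\in S_i}f_s(x)=\sum_{s\in S_i}\nu_sx_s\ge c_i\min_s\nu_s .$$
As $f$ is bounded, this gives $\underline\tau$. Positivity follows from $\dot x_s\ge\underline\tau f_s(x)-\nu_sx_s$, by the same induction. □

3.2. *An entropy identity.* For $p\ge0$ and $q>0$, let $D(p,q)=p\log(p/q)-p+q$ and $h(p)=D(p,1)$. Recall that
$$\frac{(p-q)^2}{2\max(p,q)}\le D(p,q)\le\frac{(p-q)^2}{q}.\tag{4}$$
Fix an equilibrium point $(x^*,\tau^*)$ and positive weights $w$, arbitrary for the moment, and define $\delta$ by the formula in (1). Write $y_s=x_s/x_s^*$, so that $y_0=1$, and set
$$V(x)=\sum_{s\in S}w_sD(x_s,x_s^*),\qquad B(x,\tau)=\sum_{s\in S}\nu_sw_s\Big(\frac{\tau_{i(s)}}{\tau^*_{i(s)}}-1\Big)(x_s-x_s^*).$$
By (4), $a|x-x^*|^2\le V(x)\le C|x-x^*|^2$ on $\mathcal X_c$.

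PROPOSITION 2 (Entropy identity). *For every $x\in\mathcal X_c$ with positive coordinates and every $\tau\in[0,1]^I$,*
$$\begin{aligned}\langle\nabla V(x),F(x,\tau)\rangle={}&B(x,\tau)-\sum_{u\in S}\delta_ux_u^*h(y_u)\\&-\sum_{u\in\bar S,\,s\in S}x_u^*k(u,s)w_s\big[\tau_{i(s)}D(y_u,y_s)+(1-\tau_{i(s)})h(y_u)\big].\end{aligned}\tag{5}$$

PROOF. The left-hand side equals
$$\sum_{s\in S}w_s\Big(\tau_{i(s)}\sum_{u\in\bar S}x_u^*k(u,s)\,y_u\log y_s-\nu_sx_s^*\,y_s\log y_s\Big).\tag{6}$$
Substitute
$$y_u\log y_s=h(y_u)-D(y_u,y_s)+(y_s-1),\qquad y_s\log y_s=h(y_s)+(y_s-1).$$
By (3), $\sum_ux_u^*k(u,s)=\nu_sx_s^*/\tau^*_{i(s)}$, so the terms containing $y_s-1$ add up to $B(x,\tau)$. For $u\in S$, the coefficient of $x_u^*h(y_u)$ is
$$\sum_{s\in S}k(u,s)w_s\tau_{i(s)}-\nu_uw_u=-\delta_u-\sum_{s\in S}k(u,s)w_s(1-\tau_{i(s)}).$$
Finally, $h(y_0)=0$. □

For $z\in\mathbb R^S$, extended by $z_0=0$, define
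$$G_i(z)=\sum_{u\in\bar S,\,s\in S_i}k(u,s)(z_u-z_s)^2 .$$
Every type is reachable from $0$, so the sum of these quadratic forms is positive definite:
$$\sum_iG_i(z)\ge a|z|^2.\tag{7}$$
If $\delta\ge0$, then (4), (5) and the boundedness of $\mathcal X_c$ give
$$\langle\nabla V(x),F(x,\tau)\rangle\le B(x,\tau)-a\sum_i\tau_iG_i(y-1).\tag{8}$$

3.3. *Global stability.* For the weights of Condition (H), $\nu_sw_s$ depends only on the node. Therefore
$$B=\sum_iB_i,\qquad B_i(x,\tau)=\theta_i\Big(\frac{\tau_i}{\tau_i^*}-1\Big)\big(\sigma_i(x)-\sigma_i(x^*)\big).\tag{9}$$

THEOREM 1 (Global exponential stability). *Assume* (H). *There is a unique equilibrium point $x^*$, and there is $\kappa>0$ such that every fluid path satisfies*
$$V(x(t))\le e^{-\kappa t}V(x(0)),\qquad t\ge0.$$
*In particular, $|x(t)-x^*|\le Ce^{-\kappa t/2}|x(0)-x^*|$. One can take $\kappa\ge\min_u\delta_u/w_u$, which in the model of* [1] *is at least $\min_r\mu_r$.*

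PROOF. Let $x^*$ be any equilibrium point, and let $\tau$ be admissible at $x$. The sign of $B_i$ comes from an observation used in the proof of Theorem 2 of [1]. If $\tau_i>\tau_i^*$, then $\tau_i^*<1$ and $\sigma_i(x^*)=c_i\ge\sigma_i(x)$. If $\tau_i<\tau_i^*$, then $\tau_i<1$ and $\sigma_i(x)=c_i\ge\sigma_i(x^*)$. Thus $B_i(x,\tau)\le0$.

By Proposition 1, $V(x(t))$ is continuous on $\mathbb R_+$ and locally Lipschitz on $(0,\infty)$. By (7) and (8), almost everywhere,
$$\frac d{dt}V(x(t))\le-a\underline\tau\,|x(t)-x^*|^2\le-a'V(x(t))$$
for some $a'>0$. Keeping only the first sum in (5) gives the same inequality with $\min_u\delta_u/w_u$ in place of $a'$. Take for $\kappa$ the larger of the two constants. Applying the estimate to constant paths proves uniqueness, and (2) gives the last assertion. □

The explicit rate cannot be increased in general. With a single type and a large capacity, $\dot x=\lambda-\nu x$ and $\delta/w=\nu$. The ratio $V(x(t))/V(x(0))$ tends to $e^{-\nu t}$ as $x(0)=c\to\infty$.

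3.4. *Dwell rates of higher rank.*

THEOREM 2 (The rank-one dichotomy). *In the cellular model with $|I|\ge3$, fix the arrival rates $(\lambda_r)$ and the matrix $\gamma=(\gamma_{i,r})\in(0,\infty)^{I\times R}$.*

1. *If $\gamma$ has rank one, then for all routes, capacities and termination rates the equilibrium point is unique and globally exponentially stable.*
2. *Otherwise, there are routes and capacities such that, for all sufficiently small $\mu_r\ge0$, there are at least two locally exponentially stable equilibrium points.*

PROOF. The first part follows from Theorem 1. For the second, number the nodes so that rows 1 and 2 of $\gamma$ are not proportional, and put
$$M_i=\sum_r\frac{\lambda_r}{\gamma_{i,r}}\quad(i=1,2),\qquad M=\sum_r\frac{\lambda_r}{\sqrt{\gamma_{1,r}\gamma_{2,r}}}.$$
The Cauchy–Schwarz inequality is then strict: $M<\sqrt{M_1M_2}$. For $K$ large, the capacities $c_i=K\sqrt{M_i}$, $i=1,2$, therefore satisfy
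$$M(1+c_1/M_1)<c_2,\qquad M(1+c_2/M_2)<c_1.\tag{10}$$

All customers enter at node $|I|$ and visit the nodes in decreasing order until they reach node 3. From node 3, class $r$ goes to node $i\in\{1,2\}$ with probability
$$p_{i,r}=\frac{\sqrt{\gamma_{i,r}}}{\sqrt{\gamma_{1,r}}+\sqrt{\gamma_{2,r}}}.$$
From nodes 1 and 2 it returns to node 3.

Suppose first that $\mu=0$, and solve the linear equations (3) with $\tau_1^*=\alpha\in(0,1)$ and $\tau_i^*=1$ for $i\ne1$. The flow $\phi_r$ of class $r$ through node 3 satisfies $\phi_r=\lambda_r+\phi_r(\alpha p_{1,r}+p_{2,r})$. Hence $\phi_r=\lambda_r/(p_{1,r}(1-\alpha))$, and
$$\sigma_1(x^*)=\frac{\alpha M_1}{1-\alpha},\qquad\sigma_2(x^*)=\frac M{1-\alpha}.$$
For $\alpha=c_1/(c_1+M_1)$, one gets $\sigma_1(x^*)=c_1$ and, by (10), $\sigma_2(x^*)<c_2$. If the other capacities are large, this is an equilibrium point at which only node 1 is full. Exchanging 1 and 2 gives one at which only node 2 is full.

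The solution of (3) is continuous in $(\alpha,\mu)$ for $\alpha<1$. When $\mu=0$, the quantity $\sigma_1(x^*)-c_1$ changes sign at the chosen $\alpha$, and the other capacity constraints are strict. By the intermediate value theorem, both equilibrium points persist for small $\mu$.

At the first point, apply Proposition 2 with $w_{i,r}=1/\nu_{1,r}$ for all $i$. These weights are constant on each class, so $\delta\ge0$. Near $x^*$, an admissible $\tau$ has $\tau_i=1=\tau_i^*$ for $i\neq1$. Thus $B=(\tau_1/\tau_1^*-1)(\sigma_1(x)-c_1)\le0$ there. As in Theorem 1, $V$ decays exponentially along fluid paths started in a small sublevel set of $V$. The second point is treated symmetrically. □

**4. Convergence results.** From now on (H) holds, $w$ is the associated vector of weights, and $\tau_i\in\{0,1\}$ is the indicator that node $i$ is not full. Write $\xi=x-x^*$, and let $\pi_N$ be any invariant distribution of $(X^N(t))$.

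If $\tau_i=1$, then $B_i\le0$ as above. If $\tau_i=0$, then $\sigma_i(x)>c_i-1/N$. In every state, therefore,
$$B_i(x,\tau)\le\theta_i(1-\tau_i)/N.\tag{11}$$

4.1. *Concentration.* The first estimate contains no unspecified constant.

PROPOSITION 3 (An explicit stationary bound). *Under* (H), *for every $N\ge1$,*
$$\sum_{s\in S}\delta_s\,\mathbb E_{\pi_N}D(X_s^N,Nx_s^*)\le\sum_{s\in S}\theta_{i(s)}/\tau^*_{i(s)}.$$
*Moreover, $\mathbb E_{\pi_N}|\sigma_i(\xi)|\le C/N$ whenever $\tau_i^*<1$.*

PROOF. Let $W(n)=\sum_sw_s\big(\log n_s!-n_s\log(Nx_s^*)\big)$ and $y_s^+=y_s+1/(Nx_s^*)$. Then $\Omega W/N$ is expression (6) with $y_u\log y_s^+$ in place of $y_u\log y_s$. Since $y_u\log y_s^+\le h(y_u)+y_s^+-1$, the computation of Proposition 2 gives
$$\frac1N\Omega W\le B(x,\tau)-\sum_s\delta_sx_s^*h(y_s)+\frac1N\sum_s\theta_{i(s)}\frac{\tau_{i(s)}}{\tau^*_{i(s)}}.\tag{12}$$
By (11), the first and last terms on the right add up to at most $N^{-1}\sum_s\theta_{i(s)}/\tau^*_{i(s)}$. Integration against $\pi_N$ proves the first claim.

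Inequality (12) also gives $\mathbb E_{\pi_N}B\ge-C/N$. With (11), this yields $\mathbb E_{\pi_N}|B_i|\le C/N$. If $\tau_i^*<1$, then $|B_i|\ge a|\sigma_i(\xi)|$, because $\tau_i\in\{0,1\}$. □

In (8), a full node contributes no negative term. The next lemma recovers that term from the fact that a node stays full only for a time of order $1/N$.

LEMMA 1. *There are $a_0,C_0>0$ with the following property for large $N$. If $G$ is a nonnegative function of the state, and $g$ bounds the size of its jumps from the current state, then*
$$\frac1N\Omega\big[(1-\tau_i)G\big]\le(C_0\tau_i-a_0)G+Cg.$$
*The same holds for a Markovian coupling of two copies of the process.*

PROOF. If $\tau_i=0$, a place is freed at node $i$ at rate at least $\lfloor c_iN\rfloor\min_s\nu_s\ge a_0N$. If $\tau_i=1$, the node fills at rate $O(N)$. Thus $\Omega(1-\tau_i)\le N(C_0\tau_i-a_0)$. The jumps of $G$ contribute at most $CNg$ to $\Omega[(1-\tau_i)G]$. □

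THEOREM 3 (Gaussian concentration). *Under* (H) *there are $\eta,a,C>0$ such that, for all $N$, all $t\ge0$ and every deterministic initial state,*
$$\log\mathbb E\exp\big(\eta N|\overline X^N(t)-x^*|^2\big)\le C+CNe^{-at}|\overline X^N(0)-x^*|^2 .$$
*Consequently, $\mathbb E_{\pi_N}\exp(\eta N|\overline X^N-x^*|^2)\le e^C$.*

PROOF. It is enough to treat large $N$. The function $V$ is first smoothed at the boundary. For $\varepsilon\in(0,1/2]$, let $x^\varepsilon=(1-\varepsilon)x+\varepsilon x^*$ and $V_\varepsilon(x)=V(x^\varepsilon)$. Since $F$ is affine in $x$,
$$\langle\nabla V_\varepsilon(x),F(x,\tau)\rangle=\langle\nabla V(x^\varepsilon),F(x^\varepsilon,\tau)\rangle-\varepsilon\langle\nabla V(x^\varepsilon),F(x^*,\tau)\rangle .$$
One has $F_s(x^*,\tau)=\nu_sx_s^*(\tau_{i(s)}/\tau^*_{i(s)}-1)$, and $|\log p-(p-1)|\le4\log(1/\varepsilon)(p-1)^2$ for $p\ge\varepsilon$. The last scalar product therefore differs from $B(x^\varepsilon,\tau)=(1-\varepsilon)B(x,\tau)$ by at most $C\log(1/\varepsilon)|\xi|^2$.

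Apply (8) at $x^\varepsilon$. The terms in $B$ add up to $(1-\varepsilon)^2B(x,\tau)$, which is at most $C/N$ by (11). Taylor's formula gives
$$\Omega V_\varepsilon\le-a\sum_i\tau_iG_i(y-1)+C\varepsilon\log(1/\varepsilon)|\xi|^2+C_\varepsilon/N,$$
where $a$ and $C$ do not depend on $\varepsilon$. With this $a$, set
$$U=V_\varepsilon+\frac a{C_0N}\sum_i(1-\tau_i)G_i(y-1).$$
Use Lemma 1 with $g=C/N$, then (7), and fix $\varepsilon$ small. With new constants,
$$\Omega U\le-a|\xi|^2+C/N,\qquad a|\xi|^2\le U\le C|\xi|^2 .$$
As $\nabla V_\varepsilon(x^*)=0$, the jumps of $U$ are at most $C(|\xi|+1/N)/N$ in size.

Let $Z=\exp(\eta_0NU)$. Since $e^v-1\le v+v^2$ for $|v|\le1$, a small enough $\eta_0$ gives
$$\Omega Z\le Z\big(\eta_0N\,\Omega U+C\eta_0^2N(|\xi|+1/N)^2\big)\le Z(C-a\log Z).$$
By Jensen's inequality, $\varphi(t)=\log\mathbb EZ(X^N(t))$ satisfies $\varphi'\le C-a\varphi$. Hence $\varphi(t)\le C/a+e^{-at}\varphi(0)$, which proves the first claim. For the second, exponentiate, integrate the initial state against $\pi_N$, and let $t\to\infty$. □

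4.2. *Blocking probabilities.* For $u\in\bar S$, let
$$P_{u,i}^N=\mathbb E_{\pi_N}(x_u\tau_i)\big/\mathbb E_{\pi_N}(x_u).$$
This is the stationary proportion of accepted requests among those sent from $u$ to node $i$. The case $u=0$ corresponds to new calls, and the other cases to handovers. Node $i$ is called *critical* if $\tau_i^*=1$ and $\sigma_i(x^*)=c_i$.

THEOREM 4 (Acceptance probabilities). *Under* (H), *$P_{u,i}^N=\tau_i^*+O(N^{-1/2})$. If no node is critical, then $P^N_{u,i}=\tau_i^*+O(N^{-1})$ and $\mathbb E_{\pi_N}\overline X^N=x^*+O(N^{-1})$.*

Both orders are attained by a single Erlang queue, critically loaded and overloaded respectively; see Section 2.2 of [12].

PROOF. Expectations are taken under $\pi_N$. Put $m=\mathbb Ex$ and $\bar\tau=\mathbb E\tau$. Theorem 3 gives $\mathbb E|\xi|^2=O(1/N)$. By (3), uniformly in $x\in\mathcal X_c$ and $\tau\in[0,1]^I$,
$$F_s(x,\tau)=(\tau_{i(s)}-\tau^*_{i(s)})f_s(x^*)+O(|x-x^*|).\tag{13}$$
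Since $\mathbb EF(x,\tau)=0$, it follows that $\bar\tau-\tau^*=O(N^{-1/2})$. The first claim now follows from
$$m_u(P^N_{u,i}-\tau_i^*)=x_u^*(\bar\tau_i-\tau_i^*)+\mathbb E[(\tau_i-\tau_i^*)\xi_u],\tag{14}$$
where $\xi_0=0$.

Assume that no node is critical. Then, for all $i$ and $u$,
$$\mathbb E[(\tau_i-\tau_i^*)\xi_u]=O(1/N).\tag{15}$$
Indeed, if $\tau_i^*=1$, then $\sigma_i(x^*)<c_i$ and Chebyshev's inequality gives $1-\bar\tau_i=O(1/N)$. If $\tau_i^*<1$, stationarity gives
$$0=\mathbb E\,\Omega[\xi_u\sigma_i(\xi)]=\mathbb E\Big[\xi_u\sum_{s\in S_i}F_s(x,\tau)\Big]+O(\mathbb E|\sigma_i(\xi)|)+O(1/N),$$
and (15) follows from (13) and Proposition 3.

The covariance of $\tau_i$ and $x_u$ is thus $O(1/N)$, so that $F(m,\bar\tau)=O(1/N)$. Let $e=|m-x^*|$. By (13), $|\bar\tau-\tau^*|\le C(e+1/N)$. In each product $B_i(m,\bar\tau)$ of (9), one factor is $O(1/N)$ and the other is $O(e+1/N)$. For large $N$, (7) and (8) at the point $(m,\bar\tau)$ give
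$$ae^2\le B(m,\bar\tau)-\langle\nabla V(m),F(m,\bar\tau)\rangle\le C(e+1/N)/N .$$
Hence $e=O(1/N)$ and $\bar\tau-\tau^*=O(1/N)$. Relations (14) and (15) complete the proof. □

4.3. *Time to equilibrium.* Two copies of the process, in states $n$ and $n'$, are coupled as follows. Set $n_0=n_0'=N$ and $\Delta=n-n'$. For each edge $(u,s)$, including exits $s=0$:

- a *joint request* is made in both copies at rate $k(u,s)\min(n_u,n_u')$;
- a *single request* is made at rate $k(u,s)|\Delta_u|$, in the copy having more customers of type $u$.

Each copy accepts or refuses a request according to its own state. Once equal, the copies remain equal. Let $\mathcal D_\rho$ be the set of pairs for which both $n/N$ and $n'/N$ are within distance $\rho$ of $x^*$.

THEOREM 5 (Logarithmic mixing). *Under* (H) *there is $a>0$ such that, for large $N$, the invariant distribution is unique and*
$$\max_n\big\|\mathbb P_n(X^N(t)\in\cdot)-\pi_N\big\|_{TV}\le Ne^{-at},\qquad t\ge0.$$

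In particular, every nonzero eigenvalue of $\Omega$ has real part at most $-a$. The order $\log N$ of the mixing time is attained by an underloaded Erlang queue [5].

PROOF. Take $\rho$ and $\Gamma$ from Proposition A.1, and let $T=A\log N$ with $A$ a large constant. By Theorem 3, for any initial state,
$$\mathbb P(|\overline X^N(t)-x^*|>\rho/2)\le Ce^{-\eta N\rho^2/4},\qquad t\ge T.$$
Let $\zeta$ be the first time $t\ge T$ at which the pair is outside $\mathcal D_\rho$. If $\zeta\le2T$, then one copy is at distance more than $\rho/2$ from $x^*$ at time $T$, or jumps from such a point during $[T,2T]$. Jump rates are $O(N)$, so
$$\mathbb P(\zeta\le2T)\le C(1+NT)e^{-\eta N\rho^2/4}.$$

From time $T$ on, the process $e^{a(t-T)}\Gamma$ stopped at $\zeta$ is a nonnegative supermartingale. Therefore
$$\mathbb P(\Delta(2T)\ne0,\ \zeta>2T)\le CNe^{-aT}.$$
For $A$ large enough and $N$ large, the copies thus differ at time $2T$ with probability at most $1/N$, whatever their initial states. By the Markov property, they differ at time $t$ with probability at most $N^{-\lfloor t/(2T)\rfloor}\le Ne^{-t/(2A)}$. □

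## APPENDIX

The coupling of Section 4.3 need not contract $|\Delta|$: an extra customer at a full node can cause the rejection of a customer of another type. This section constructs a function that it does contract near $x^*$. The generator of the coupled process is also denoted by $\Omega$.

PROPOSITION A.1. *Under* (H) *there are $\rho,a,C>0$ and, for large $N$, a nonnegative function $\Gamma$ of the pair of states such that, on $\mathcal D_\rho$,*
$$\tfrac12\mathbb 1_{\{\Delta\ne0\}}\le\Gamma\le CN\qquad\text{and}\qquad\Omega\Gamma\le-a\Gamma .$$

PROOF. Take $\rho\le\min_sx_s^*/4$ and $N\ge2/\rho$. A jump from $\mathcal D_\rho$ ends in $\mathcal D_{2\rho}$, so it suffices to define $\Gamma$ on that set, where $x,x'\ge x^*/2$. The function constructed will vanish when $\Delta=0$. All drifts are therefore computed at a point of $\mathcal D_\rho$ with $\Delta\ne0$. Until the parameters $\rho$, $K$, $b$ and $\beta$ below are fixed, the constants $a$ and $C$ do not depend on them.

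Call node $i$ *disputed* if $\tau_i\ne\tau_i'$, and let $J$ be the number of disputed nodes. At such a node, $\sigma_i(\Delta)$ is nonzero and has the sign of $\tau_i'-\tau_i$. Only two kinds of jumps change $\Delta$:

- Single requests, whose total rate is at most $C|\Delta|$.
- Joint requests for a type $s$ at a disputed node $i$. They add $\tau_i-\tau_i'$ to $\Delta_s$, and occur at rate $Nf_s(x\wedge x')\in[aN,CN]$.

*Step 1: a quadratic form.* Let $z_s=\Delta_s/x_s$, with $z_0=0$, and $Q_0=\sum_sw_s\Delta_s^2/x_s$. The drift of $x_s$ is $F_s(x,\tau)$, and that of $\Delta_s$ is
$$\tau_{i(s)}\sum_ux_uk(u,s)z_u-\nu_sx_sz_s+N(\tau_{i(s)}-\tau'_{i(s)})f_s(x').$$
Expand each jump of $Q_0$ to first order in $(x,\Delta)$. Since $|\Delta|\le CN$, the remainder is $O(1)$ if $\Delta$ changes and $O(|\Delta|/N)$ otherwise. Using $2z_uz_s-z_s^2=z_u^2-(z_u-z_s)^2$, one obtains
$$\begin{aligned}\Omega Q_0={}&-\sum_{u\in S}\delta_ux_uz_u^2-\sum_{u\in\bar S,\,s\in S}x_uk(u,s)w_s\big[\tau_{i(s)}(z_u-z_s)^2+(1-\tau_{i(s)})z_u^2\big]\\&+2N\sum_i(\tau_i-\tau_i')\sum_{s\in S_i}\frac{w_sf_s(x')}{x_s}\Delta_s+O(|\Delta|+NJ).\end{aligned}$$
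The first line is at most $-a\sum_i\tau_iG_i(z)$. By (3), $w_sf_s(x')/x_s=\theta_i/\tau_i^*+O(\rho)$ for $s\in S_i$. As $(\tau_i-\tau_i')\sigma_i(\Delta)\le0$, the sum in the second line is at most $C\rho NJ|\Delta|$.

With this $a$, set
$$Q=Q_0+\frac a{C_0N}\sum_i(1-\tau_i)G_i(z).$$
The jumps of $G_i(z)$ are $O(|\Delta|)$. By Lemma 1 and (7), with new constants,
$$a|\Delta|^2\le Q\le C|\Delta|^2,\qquad\Omega Q\le-aQ+C|\Delta|+CNJ(1+\rho|\Delta|).\tag{A.1}$$

*Step 2: large differences.* Let $K\ge1$. Concavity of the square root, (A.1) and the inequality $Q/\sqrt{Q+K^2}\ge\sqrt Q-K$ give
$$\Omega\sqrt{Q+K^2}\le\frac{\Omega Q}{2\sqrt{Q+K^2}}\le-a|\Delta|+CK+CNJ(K^{-1}+\rho).$$
Let $L=\sum_i|\sigma_i(\Delta)|$. Each joint request to a disputed node lowers $L$ by one, so $\Omega L\le C|\Delta|-aNJ$. Define
$$\Psi=\sqrt{Q+K^2}-K+bL .$$
Fix $b>0$ small, then $K$ large. For all small $\rho$ the coefficient of $NJ$ in the bound for $\Omega\Psi$ is negative, and
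$$0\le\Psi\le C|\Delta|,\qquad\Omega\Psi\le C-a|\Delta|.\tag{A.2}$$

*Step 3: small differences.* Call an edge $(u,s)$ with $u\in S$ *terminal* if $s=0$ or $\tau^*_{i(s)}<1$. Let $\ell(u)$ be the length of a shortest path from $u$ whose last edge is terminal.

Such a path exists. Otherwise, let $E\neq\emptyset$ be the set of types without one. Every edge starting in $E$ ends in $E$, at a node where $\tau^*=1$. Summing (3) over $E$ then gives $\sum_{u\in\bar S\setminus E,\,s\in E}\tau^*_{i(s)}x_u^*k(u,s)=0$, contradicting reachability from $0$. Thus $1\le\ell\le|S|$, and
$$\Lambda=\sum_s\ell(s)|\Delta_s|\quad\text{satisfies}\quad|\Delta|\le\Lambda\le|S|\,|\Delta|.$$

For each $\Delta\ne0$, fix a type $u$ with $\Delta_u\ne0$ and the first edge $(u,s)$ of such a shortest path. There are two cases.

1. If $\ell(u)\ge2$ or $s=0$, a single request along this edge always lowers $\Lambda$. Put $\chi=1$ and $\psi_\Delta=0$.
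2. Otherwise the node $j=i(s)$ has $\tau_j^*<1$, and the request lowers $\Lambda$ when it is refused. Put $\chi=1-\tau_j$ and $\psi_\Delta(x)=(c_j-\sigma_j(x))/\sum_{v\in S_j}f_v(x^*)$.

Put also $\psi_0=0$. In the second case $\sigma_j(x^*)=c_j$, and by (13) the drift of $\psi_\Delta(x)$, with $\Delta$ frozen, is $\chi-(1-\tau_j^*)+O(\rho)$. In both cases, for small $\rho$, this drift is at most $\chi-a$, and $0\le\psi_\Delta\le C\rho$ on $\mathcal D_{2\rho}$.

Let $k_*$ be the smallest positive rate $k(\cdot,\cdot)$. Single requests lower $\Lambda$ at rate at least $k_*(\chi-J)$. At a disputed node $i$, some $\Delta_v$ with $v\in S_i$ has the sign of $\sigma_i(\Delta)$, and a joint request for $v$ lowers $\Lambda$. For large $N$, the total rate of the jumps that lower $\Lambda$ is therefore at least $k_*\chi+aNJ$. For $\beta\ge2$, it follows that
$$\Omega(1-\beta^{-\Lambda})\le\beta^{-\Lambda}\big[-(\beta-1)(k_*\chi+aNJ)+C(\Lambda+NJ)\big].$$
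Define
$$\Xi=1-\beta^{-\Lambda}+k_*(\beta-1)\beta^{-\Lambda}\psi_\Delta(x).$$
Split each jump of the last term into the change of $x$ with $\Delta$ frozen, followed by the change of $\Delta$. The first part contributes at most $k_*(\beta-1)\beta^{-\Lambda}(\chi-a)$ to the drift.

For the second part, $\Lambda$ changes by at most $2|S|$ in one jump. If $\rho\le\beta^{-2|S|-1}$, the value of the last term after the jump is thus at most $C\beta^{-\Lambda}$, and the contribution is at most $C\beta^{-\Lambda}(\Lambda+NJ)$.

The terms in $\chi$ cancel. For $\beta$ large and $\rho$ as above,
$$\Omega\Xi\le\beta^{-\Lambda}\big[C(\Lambda+NJ)-a(\beta-1)(1+NJ)\big]\le\beta^{-\Lambda}(C_2\Lambda-a_2\beta),\tag{A.3}$$
where $C_2$ and $a_2$ do not depend on $\beta$ or $\rho$.

*Step 4: conclusion.* Write (A.2) as $\Omega\Psi\le C_1-a_1\Lambda$, and let $K_1=2C_1/a_1$. Fix $\beta$ large enough for (A.3), with $a_2\beta\ge C_1+C_2(K_1+1)$ and $C_2/\beta\le a_1/4$. Then fix $\rho$ small enough for (A.2) and (A.3), and set
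$$\Gamma=\Psi+\beta^{K_1}\Xi .$$

If $\Lambda\le K_1$, then $\beta^{K_1}\Omega\Xi\le-C_1$, so $\Omega\Gamma\le-a_1\Lambda$. If $\Lambda>K_1$, then $\Omega\Psi\le-a_1\Lambda/2$. In that case $\beta^{K_1}\Omega\Xi$ is nonpositive for $\Lambda\le K_1+1$, and at most $C_2\Lambda/\beta$ for larger $\Lambda$. Hence $\Omega\Gamma\le-a_1\Lambda/4$ in all cases. Since $1/2\le\Gamma\le C\Lambda$ when $\Delta\ne0$, and $\Lambda\le CN$, the proposition follows. □
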